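# Pointer Observables in Randomly Monitored Quantum Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum codes appear to keep their encoded information when all but an arbitrarily small fraction of their qubits are measured in random Pauli bases. For the toric and color codes, the evidence has been numerical or heuristic. We prove a general criterion for this phenomenon. Consider stabilizer or subsystem codes with a bounded number of logical qubits, whose symmetries move every physical qubit through an orbit of diverging size. Their measurement threshold is below one only if there is a *pointer*: a non-random logical operator that is measured with probability tending to one along a subsequence. This proves, for such codes, one direction of a relation between logical uncertainty and information preservation proposed by Lee and Yoshida. The other direction fails in general. We deduce that the hexagonal color code on a torus has threshold one under uniformly random measurements. For the square-lattice toric code, we prove that the threshold is one exactly when an associated loop model is not exponentially localized, and that this holds whenever $X$ and $Z$ are measured equally often. Finally, under uniformly random measurements, quantum Reed–Muller codes with identical $X$ and $Z$ checks and rate $R<1$ have the optimal threshold $1-R$.

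## I. Introduction

Someone who looks at Schrödinger's cat has little say in what is learned. Whichever small part of the animal is inspected, the answer is "dead" or "alive", and never the relative phase between the two. An observable singled out in this way is called a pointer observable [1]. The repetition code $|0\rangle^{\otimes n},|1\rangle^{\otimes n}$ has one: measuring a small fraction of its qubits in random Pauli bases reveals $\bar Z$ almost surely.

Lee and Yoshida [2] found that many quantum error-correcting codes behave in the opposite way. In their model, each qubit is independently measured with probability $p$, in a basis $X,Y,Z$ drawn with fixed frequencies $\alpha=(\alpha_X,\alpha_Y,\alpha_Z)$. We write $(p_X,p_Y,p_Z)=p\alpha$. Let $P_{\rm destroy}(p)$ be the probability that the encoded information is not fully retained. The measurement threshold of a family of codes is
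$$p_m^{th}=\sup\{p:\ P_{\rm destroy}(p)\to0\}.$$

They reported $p_m^{th}=1$ for concatenated, topological, Haar random and holographic codes. In the toric and color codes, they also noticed that $p_m^{th}=1$ occurs where the logical operator measured at $p=1$ is uncertain. They suggested that this relation is intrinsic.

For these two codes, the evidence at mixed frequencies is numerical or heuristic. This also applies to the independent work of Botzung et al. [3] and to the recent large-scale study by Watanabe et al. [4], who point out that their data cannot exclude thresholds slightly below one. Negari, Sahu and Hsieh [5] related the measured toric code to a loop model with crossings, whose phase diagram is known from field theory and simulation [6]. To our knowledge, $p_m^{th}=1$ under uniformly random measurements has not been proved for either code.

We show that, for symmetric codes with a bounded number $k$ of logical qubits, the mechanism of the cat is the only one. Suppose that every qubit has at least $N$ images under symmetries that preserve the code and the frequencies. Suppose also that each logical Pauli operator escapes a complete measurement ($p=1$) with probability at least $\Delta>0$. Our central result is
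$$P_{\rm destroy}(p)\le \frac{6^k}{\Delta}\,N^{-c(1-p)},\tag{1}$$
where $c>0$ depends only on $\alpha$. No assumption on distance, locality or check weight is needed. In particular, a stabilizer code whose symmetries leave no candidate for a pointer has $p_m^{th}=1$, provided that $k$ is bounded and $N\to\infty$.

The main tool is a version of the sharp threshold inequality for functions with small influences [7–9]. Such inequalities were combined with symmetry to treat erasures in classical codes by Kudekar et al. [10], and homological percolation on a torus by Duncan, Kahle and Schweinhart [11]. The three measurement bases have no order relative to each other, so our problem is not monotone in the bases. What makes the method work is that the influence of a basis is bounded by the influence of measuring that qubit at all. Randomness that persists up to $p=1$ then forces the transition to sit at $p=1$.

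Section II contains the general theorems. Section III applies them to codes with transversal Clifford gates, including the color code. Section IV treats the toric code, for which we obtain an exact criterion and exponential bounds. Section V treats codes of constant rate, and Section VI lists open problems. Two longer proofs are in the appendices.

## II. General theorems about pointer observables

### A. Measured logical operators

We ignore the phases of Pauli operators. Let $\mathcal S$ be the stabilizer group and $\mathcal L$ the group of Pauli operators commuting with it. By a *logical operator* we mean one of the $4^k-1$ non-trivial classes in $\mathcal L/\mathcal S$. For a subsystem code with gauge group $\mathcal G$, we use $\mathcal L/\mathcal G$ instead.

A *pattern* $\omega\in\{I,X,Y,Z\}^n$ records the measurement bases, with $I$ standing for an unmeasured qubit. Let $\mathcal M$ be the abelian group generated by the measured single-qubit operators. A logical operator is *measured* if it has a representative in $\mathcal M$. By Theorems 2 and 3 of [2], the encoded information is retained if and only if no logical operator is measured. In particular, $P_{\rm destroy}$ is non-decreasing in each of $p_X,p_Y,p_Z$.

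**Uncertainty:** Let $\theta_\ell(p)$ be the probability that $\ell$ is measured, and set
$$\Delta=1-\max_\ell\theta_\ell(1).$$
For a stabilizer code with $k=1$, $\Delta$ is bounded away from zero exactly when the Rényi entropy used in [2] is. We say that a family of codes has a *pointer at rate $q$* if $\limsup\max_\ell\theta_\ell(q)=1$.

**Symmetry:** A *symmetry* is a permutation of the qubits, combined with single-qubit Clifford gates, that preserves $\mathcal S$ (or $\mathcal G$). Each gate must permute $X,Y,Z$ in a way that preserves $\alpha$. Symmetries act on qubits, patterns and logical operators, and they preserve the distribution of $\omega$.

### B. A zero-one law for each logical operator

Call a function $F$ of patterns on finitely many qubits *increasing* if it does not decrease when an $I$ is replaced by $X$, $Y$ or $Z$. Write $\omega^{i\to P}$ for $\omega$ with its $i$-th entry set to $P$. The influence of qubit $i$ is
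$$a_i=\mathbb E_p\Big[\sum_P\alpha_PF(\omega^{i\to P})-F(\omega^{i\to I})\Big].$$
Differentiating the product measure gives
$$a\equiv\sum_i a_i=\frac{d}{dp}\mathbb E_pF.\tag{2}$$
Let $\alpha_*$ be the smallest non-zero frequency, and set
$$c=\frac1{4+\ln(1/\alpha_*)}.$$
For uniform frequencies, $c>0.19$.

**Lemma 1.** *Let $F$ be increasing with values in $[0,1]$, and suppose that $a_i\le a/N$ for all $i$ and all $p\in(0,1)$. Then*
$$\frac d{dp}\mathbb E_pF\ge c\,\ln N\,\operatorname{Var}_pF.\tag{3}$$
*If $F$ is the indicator of an event of probability $\theta(p)$, then for $0\le p<q\le1$,*
$$\theta(p)\big(1-\theta(q)\big)\le N^{-c(q-p)}.\tag{4}$$

The proof is in Appendix A.

**Theorem 1.** *Consider a stabilizer or subsystem code with a group of symmetries whose orbits on the qubits all have size at least $N$. For every logical operator $\ell$ and $0\le p<q\le1$,*
$$\theta_\ell(p)\big(1-\theta_\ell(q)\big)\le(4^k/N)^{c(q-p)}.\tag{5}$$
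*If $\Delta>0$, the bound (1) holds. For a family with bounded $k$ and $N\to\infty$, exactly one of the following is true:*

*i) $p_m^{th}=1$.*

*ii) $p_m^{th}<1$, and the family has a pointer at every rate $q>p_m^{th}$.*

*In particular, for such a family $\liminf\Delta>0$ implies $p_m^{th}=1$.*

*Proof.* The event that $\ell$ is measured is increasing. The symmetries fixing $\ell$ form a subgroup of index at most $4^k$, so their orbits have size at least $N/4^k$. Influences are constant on these orbits, and (4) gives (5).

Setting $q=1$, summing over $\ell$, and using $4^{1+c}\le6$ gives (1).

Finally, let $p_m^{th}<p<q$. Then $P_{\rm destroy}(p)\not\to0$. Since $k$ is bounded, there are logical operators along a subsequence with $\theta_\ell(p)$ bounded away from zero. By (5), they satisfy $\theta_\ell(q)\to1$. ∎

### C. Codes without symmetry

An unencoded qubit has $\Delta=2/3$ under uniform frequencies and no pointer, yet $P_{\rm destroy}(p)=p$. Here one basis choice decides which logical operator is measured. The next theorem shows that, for bounded $k$, dependence on boundedly many qubits is all that symmetry was needed to exclude.

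**Theorem 2.** *For any family of stabilizer or subsystem codes with bounded $k$, the following are equivalent:*

*i) $p_m^{th}<1$.*

*ii) There is $q\in(0,1)$ such that, for every $\eta\in(0,1)$, there is $J$ with the following property. Infinitely many of the codes have a logical operator $\ell$ and a pattern of positive probability on at most $J$ qubits, conditioned on which $\ell$ is measured at rate $q$ with probability at least $1-\eta$.*

*Proof.* Given ii) with $\eta=1/2$, infinitely many codes have $P_{\rm destroy}(q)\ge\frac12\min(1-q,q\alpha_*)^J$. This gives i).

For the converse we use Friedgut's junta theorem [12]. It concerns a Boolean function of i.i.d. finite-valued variables whose non-zero masses are at least $\pi$. If $\sum_i\mathbb E\operatorname{Var}_iF\le K$, where $\operatorname{Var}_i$ is the variance in the $i$-th variable, then $F$ agrees with a Boolean function of at most $J(K,\pi,\epsilon)$ variables outside a set of probability $\epsilon$.

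Given i), there are $p\in(0,1)$ and $\delta>0$ such that infinitely many codes have some $\ell$ with $\theta_\ell(p)\ge\delta$. Let $q=(1+p)/2$. For each such code, choose $p'\in(p,q)$ with $\theta_\ell'(p')\le1/(q-p)$. The indicator $F$ that $\ell$ is measured satisfies $\mathbb E\operatorname{Var}_iF\le a_i$. The junta theorem therefore applies at rate $p'$, with
$$K=1/(q-p),\qquad \pi=\min(1-q,p\alpha_*),\qquad \epsilon=\eta\delta/2.$$
The approximating function $\tilde F$ equals one with probability at least $\delta/2$, so $\mathbb P(F=0\mid \tilde F=1)\le\eta$. Some pattern on its variables thus has the required property at rate $p'$. By monotonicity, it has the property at rate $q$. ∎

## III. Monitored codes with transversal Clifford gates

Theorem 1 reduces information preservation to a statement about complete measurements. Often that statement follows from symmetry alone, because anticommuting operators cannot both be measured.

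**Theorem 3.** *In the setting of Theorem 1, consider a stabilizer code such that no non-trivial subgroup of mutually commuting classes in $\mathcal L/\mathcal S$ is invariant under the symmetries. Then $\Delta\ge1/2$, and*
$$P_{\rm destroy}(p)\le2\cdot6^k\,N^{-c(1-p)}.$$

*Proof.* The images of a logical operator $\ell$ generate an invariant subgroup, so two of these images anticommute. Each is measured at $p=1$ with probability $\theta_\ell(1)$. Since $\mathcal M$ is abelian, they are never both measured. Hence $\theta_\ell(1)\le1/2$. ∎

In the rest of this section the frequencies are uniform.

### A. Codes with one logical qubit

Let $C$ be the map $X\to Y\to Z\to X$, applied to every qubit.

**Corollary 1.** *Let a stabilizer code with $k=1$ be invariant under $C$ and under a transitive group of qubit permutations. Under uniform frequencies,*
$$P_{\rm destroy}(p)\le12\,n^{-0.19(1-p)}.$$

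*Proof.* Every Pauli operator satisfies $P\cdot C(P)\cdot C^2(P)=I$. A class fixed by $C$ therefore satisfies $\ell=\ell^3=I$. For $k=1$, a non-trivial commuting subgroup contains just one logical operator, so none is invariant. ∎

This covers the concatenated five-qubit and seven-qubit codes without any recursion. It also covers every cyclic CSS code with $k=1$ and identical $X$ and $Z$ checks.

**The converse fails:** Take a repetition code of length $m$, and replace each qubit by an $m$-fold concatenated five-qubit code. The resulting code is transitive. At $p=1$, each block reveals $\bar Z$ independently with probability $1/3$, so $\Delta\le(2/3)^m\to0$. At $p<1$, a union bound over the blocks gives
$$P_{\rm destroy}(p)\le12\,m\,5^{-0.19(1-p)m}\to0.$$
Thus $p_m^{th}=1$ does not imply uncertainty, even for transitive codes under uniform frequencies.

### B. 2D color code

Let $\zeta=e^{2\pi i/3}$ and let $L$ be a multiple of three. Index the faces of a periodic hexagonal lattice by $\mathbb Z[\zeta]/L\mathbb Z[\zeta]$, and color each face by its residue modulo $1-\zeta$. The color code on this lattice has $n=2L^2$ and $k=4$.

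**Corollary 2.** *Under uniform frequencies, this color code satisfies $P_{\rm destroy}(p)\le2592\,n^{-0.19(1-p)}$. Hence $p_m^{th}=1$.*

*Proof.* A string operator is specified by a homology class, a color and a Pauli type. Its logical class is additive in each label, and such strings generate all logical operators [13]. This gives
$$\mathcal L/\mathcal S\cong H\otimes U_{\rm color}\otimes U_{\rm Pauli},$$
where $H$ is the first homology of the torus modulo two. All three factors are copies of $\mathbb F_2^2$.

Transversal Clifford gates act as $GL_2(\mathbb F_2)$ on $U_{\rm Pauli}$. The maps $z\mapsto z+1$ and $z\mapsto-z$ act trivially on $H$ and generate $GL_2(\mathbb F_2)$ on $U_{\rm color}$. Since $GL_2(\mathbb F_2)$ spans all $2\times2$ matrices, an invariant subspace has the form $H_0\otimes U_{\rm color}\otimes U_{\rm Pauli}$.

The rotation $z\mapsto\zeta z$ preserves colors and cycles the three non-zero elements of $H$. Thus $H_0$ is $0$ or $H$, and Theorem 3 applies. Translations and $z\mapsto-z$ act transitively on the qubits, so $N=n$. ∎

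## IV. Monitored toric code

Theorem 3 does not apply to the toric code, because its fermion strings form an invariant commuting subgroup. Instead, we combine Lemma 1 with planar geometry, which also gives stronger conclusions.

Place qubits on the vertices of $\mathbb Z^2$ and color the faces as a checkerboard. The checks are $X^{\otimes4}$ on black faces and $Z^{\otimes4}$ on white faces. Call a lattice vector *even* if it preserves the coloring. We work on a torus whose periods are two perpendicular even vectors of length $L$, so that $n=L^2$. This includes both the standard and the rotated toric code.

### A. Information preservation condition

The four half-edges at a vertex can be paired in three ways. We assign $X$ to the pairing of half-edges that bound a common black face, $Z$ to the corresponding white pairing, and $Y$ to the pairing of opposite half-edges. This encoding appears in [5], and in combinatorial form in [14].

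Define a graph $\Gamma(\omega)$ by splitting each measured vertex into two vertices of degree two, according to its pairing. Unmeasured vertices are left intact. All degrees are even, so the edge set of each component is a cycle modulo two. Call a component *odd* if this cycle is non-zero in the homology group $H$ of the torus modulo two.

**Lemma 2.** *The toric code retains its information if and only if*

*a) the cycles of $\Gamma$ span $H$, and*

*b) $\Gamma$ has no odd component.*

*Proof.* Represent a Pauli operator by a set $h$ of half-edges with an even number at every vertex. A pair represents the Pauli operator whose pairing contains it. The empty set and the full star both represent $I$. Multiplication is symmetric difference, and commutation is given by the parity of the overlap. A check is represented by all half-edges on the boundary of its face.

Let $D(h)$ be the set of edges with exactly one half in $h$. Then:

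- $h$ represents an element of $\mathcal L$ exactly when $D(h)$ is a cocycle.
- $h$ represents a stabilizer exactly when it is a sum of stars and face boundaries. In that case $D(h)$ is a coboundary.
- $h$ represents an element of $\mathcal M$ exactly when it consists of the half-edges at some set of vertices of $\Gamma$. In that case $D(h)$ is the corresponding cut of $\Gamma$.

If $D(h)=\emptyset$, then $h$ is a cycle, and it represents a stabilizer exactly when it is null-homologous. Indeed, the only non-empty sum of stars with $D=\emptyset$ is the set of all edges, which is the boundary of the black faces.

An odd component is therefore a measured logical operator. If a) fails, some non-trivial cocycle has even overlap with every cycle of $\Gamma$. It is then a cut of $\Gamma$, and this cut gives a measured logical operator.

Conversely, assume a) and b), and let $h$ represent an element of $\mathcal M\cap\mathcal L$. The cocycle $D(h)$ vanishes on the cycles of $\Gamma$, so it is a coboundary by a). Adding stars, we may assume $D(h)=\emptyset$. Then $h$ is a union of components, and it represents a stabilizer by b). ∎

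### B. Measurement threshold

Call a triple $(p_X,p_Y,p_Z)$ *localized* if, on the infinite lattice, the diameter of the component of $\Gamma$ containing a given edge has an exponentially decaying tail. At $p=1$, the graph $\Gamma$ is the completely packed loop model with crossings, and localization is the defining property of its short-loop phases [6].

**Theorem 4.** *The localized triples form an open subset of $\{p_X,p_Y,p_Z\ge0,\ p_X+p_Y+p_Z\le1\}$. Moreover, for any frequencies $\alpha$, each of the following holds with some $\beta>0$ for all large $L$.*

*i) If $p\alpha$ is localized, then $P_{\rm destroy}(p)\ge1-e^{-\beta L}$.*

*ii) If $q\alpha$ is not localized and $p<q\le1$, then $P_{\rm destroy}(p)\le e^{-\beta L}$.*

*iii) In case ii), if all three frequencies are positive, then with probability at least $1-e^{-\beta L}$ the unmeasured qubits hold both logical qubits in a code of distance at least $\beta L$.*

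*Consequently, $p_m^{th}=1$ if and only if $\alpha$ is not localized.*

The proof is in Appendix B. The theorem establishes a connection with the loop model that was anticipated in [2].

**Corollary 3.** *If $\alpha_X=\alpha_Z$, the toric code has $p_m^{th}=1$. More generally, $P_{\rm destroy}$ is exponentially small in $L$ whenever*
$$p_Y+2\max(p_X,p_Z)<1.$$

*Proof.* We use the parity argument of Kozma and Sidoravicius [15]. When $\alpha_X=\alpha_Z$, the law of the pairings does not refer to the checkerboard, so it makes sense on an $L\times L$ torus with $L$ odd. There, the set of all edges is homologically non-trivial. Some component is therefore always odd, and so reaches distance $L/4$ from one of its edges. Localization would make the probability of this tend to zero.

Hence $\alpha$ is not localized, and Theorem 4 applies with $q=1$. The second statement follows by raising the smaller of $p_X$ and $p_Z$. ∎

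Under uniformly random measurements, any fixed positive fraction of unmeasured qubits therefore carries a code of distance $\Omega(L)$ with high probability.

**The condition $p_X,p_Z<1/2$ is not sufficient:** Claim 1 of [2] states that information survives whenever $p_X,p_Z<1/2$ and $p<1$. The same boundary was proposed in [3]. Watanabe et al. [4] observed deviations numerically and attributed them to $Y$-assisted logical measurements.

Theorem 4 gives a proof that the claim fails. At $\alpha=(a,1-a,0)$, the loop model is the Manhattan pinball with mirror density $a$. Li [16, Theorem 1.2] proved that there is $\epsilon_0>0$ such that its loop diameters have exponential tails for all $a>1/2-\epsilon_0$. Choose such an $a<1/2$. By openness, there is an open set of localized triples with $p_X,p_Z<1/2$ and $p<1$. For these triples, information is destroyed with probability tending to one.

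**Corollary 4.** *One can apply Hadamard gates to a subset of the qubits of each toric code so that the resulting family has $p_m^{th}=1$ for every $\alpha$.*

*Proof.* Choose the subsets uniformly at random, as in the randomly deformed surface codes of [17]. The average of $P_{\rm destroy}$ equals its value for the original code with $p_X$ and $p_Z$ both replaced by their mean. By Corollary 3, this is summable over the family whenever $p<1$. Almost surely, then, $P_{\rm destroy}\to0$ for all rational triples with $p<1$. Monotonicity extends this to all triples with $p<1$. ∎

## V. Quantum Reed–Muller codes

A family of rate $R=\lim k/n$ has $p_m^{th}\le1-R$, since at least $k$ qubits must remain unmeasured. Haar random codes attain this bound with approximate recovery [2]. We show that explicit codes attain it with exact recovery.

Take both the $X$ checks and the $Z$ checks from the classical Reed–Muller code $\mathrm{RM}(r,m)$, with $2r\le m-2$ and $n=2^m$. Suitable choices of $r$ give any limiting rate $R\in[0,1)$. These codes are invariant under $C$ and under the affine group of $\mathbb F_2^m$, which is doubly transitive.

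**Theorem 5.** *Consider stabilizer codes of rate $R\in[0,1)$, with $n\to\infty$, that are invariant under $C$ and under a doubly transitive permutation group. Take uniform frequencies.*

*i) For $p<1-R$, the expected number of independent measured logical operators is $O(n^{1-\beta})$ for some $\beta>0$.*

*ii) For the quantum Reed–Muller codes above, $p_m^{th}=1-R$.*

The proof adapts the area argument of [10]. The additional difficulty is that measured stabilizers contribute to the area. The uncertainty principle shows that their contribution is negligible.

*Proof.* Let $V$ be $\mathcal S$ or $\mathcal L$. For a qubit $i$ and a basis $P$, let $E^V_{i,P}$ be the event that some $v\in V$ has $v_i=P$ and $v_j\in\{I,\omega_j\}$ for all $j\ne i$. By symmetry, its probability $h_V(p)$ does not depend on $i$ or $P$. The event is increasing and is invariant under a transitive group on the other $n-1$ qubits. Hence (4) gives
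$$h_V(p)\big(1-h_V(q)\big)\le(n-1)^{-c(q-p)}.\tag{6}$$
Measuring qubit $i$ in basis $P$ raises $\dim(V\cap\mathcal M)$ by one if $E^V_{i,P}$ occurs, and leaves it unchanged otherwise. So (2) gives
$$\mathbb E_{1}\dim(V\cap\mathcal M)=n\int_0^1h_V(p)\,dp.\tag{7}$$

The three events $E^{\mathcal S}_{i,P}$ are disjoint, since two of them would produce anticommuting stabilizers. Thus $h_{\mathcal S}(1)\le1/3$. By (6),
$$h_{\mathcal S}(p)\le\tfrac32(n-1)^{-c(1-p)},\qquad\text{so}\qquad\int_0^1h_{\mathcal S}\to0.$$

Since $\mathcal M$ is abelian, $\dim(\mathcal L\cap\mathcal M)\le\dim(\mathcal S\cap\mathcal M)+k$. By (7) and monotonicity,
$$(1-q)\,h_{\mathcal L}(q)\le\int_0^1h_{\mathcal L}\le R+o(1).$$
Fix $p<q<1-R$. Then $h_{\mathcal L}(q)$ is bounded away from one, and (6) gives $h_{\mathcal L}(p)=O(n^{-\beta})$ with $\beta=c(q-p)$.

Let $W$ be the union of the supports of all elements of $\mathcal L\cap\mathcal M$. Then
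$$\mathbb E_p|W|=pn\,h_{\mathcal L}(p)=O(n^{1-\beta}).$$
Since $\dim(\mathcal L\cap\mathcal M)\le|W|$, this proves i).

For ii), Markov's inequality gives $|W|\le n^{1-\beta/2}$ with probability tending to one. On this event, the $X$ part or the $Z$ part of any measured logical operator is a non-zero word of $\mathrm{RM}(m-r-1,m)$. This word has weight at most $n^{1-\beta/2}$ and is supported on measured qubits. If $A_w$ counts the words of weight $w$, the probability that such a word exists is at most
$$\sum_{1\le w\le n^{1-\beta/2}}A_w\,p^w.$$
This sum tends to zero for fixed $p<1$ and $\beta>0$, for any Reed–Muller codes whose rates converge in $(0,1)$ [18, proof of Lemma 4, Eq. (14)]. Here the classical rate tends to $(1+R)/2$. ∎

## VI. Outlook

For symmetric codes with boundedly many logical qubits, random Pauli monitoring lowers the threshold only by selecting a pointer. Transversal gates can therefore guarantee robustness against measurement without any analysis of the checks. Several questions remain open.

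**Open sets of frequencies:** For the undeformed toric code, we proved $p_m^{th}=1$ on the line $\alpha_X=\alpha_Z$. By Theorem 4, extending this to an open set is equivalent to showing that the loop model has an open non-localized phase. Such a phase is predicted in [6], but we have not proved that it exists.

**Boundaries and decay rates:** Our bound for the color code is polynomial in $n$ and uses periodic boundaries. It does not cover the triangular code simulated in [2]. An exponential bound would seem to require a substitute for Appendix B in which strings can branch.

**Other bases:** With Haar random single-qubit bases, a logical operator can be partially measured. We do not know whether a zero-one law like (5) holds in that setting.

## Appendix A: Proof of Lemma 1

We use the martingale method of Falik and Samorodnitsky [19] and Rossignol [20].

Generate $\omega_i$ from a basis $b_i$ with law $\alpha$ and an independent bit $\sigma_i$ of mean $p$, which says whether the qubit is measured. Then
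$$F=F(\omega^{i\to I})+\sigma_iG_i,\qquad G_i=F(\omega^{i\to b_i})-F(\omega^{i\to I})\in[0,1],$$
and $\mathbb EG_i=a_i$.

Write $\operatorname{Ent}(g^2)=\mathbb E[g^2\ln g^2]-\mathbb Eg^2\ln\mathbb Eg^2$. On a finite probability space with least non-zero mass $\pi\le1/2$, the logarithmic Sobolev inequality [21, Theorem A.1] states that
$$\operatorname{Ent}(g^2)\le\frac{\ln(1/\pi-1)}{1-2\pi}\operatorname{Var}g\le\big(2+\ln(1/\pi)\big)\operatorname{Var}g.$$
The final bound is trivial when $\pi=1$. Let $\kappa_x=2+\ln(1/\pi)$ be the constant for each variable $x\in\{b_i,\sigma_i\}$, and let $\mathbb E_x$ average over that variable. Subadditivity of entropy gives
$$\operatorname{Ent}(g^2)\le\mathcal E(g)\equiv\sum_x\kappa_x\|g-\mathbb E_xg\|_2^2.$$

The decomposition of $F$ shows that
$$\|F-\mathbb E_{b_i}F\|_2^2\le a_i,\qquad\|F-\mathbb E_{\sigma_i}F\|_2^2\le p(1-p)\,a_i.$$
Since $\kappa_{\sigma_i}p(1-p)\le\frac12+\frac1e<1$, we obtain $\mathcal E(F)\le(c^{-1}-1)\,a$.

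Reveal the pairs $(b_i,\sigma_i)$ in order, and let $V_i$ be the martingale differences of $F$. They satisfy
$$\|V_i\|_1\le\|F-\mathbb E_{b_i}\mathbb E_{\sigma_i}F\|_1\le2a_i.$$
The maps $F\mapsto V_i$ are mutually orthogonal projections that commute with every $\mathbb E_x$. Therefore
$$\sum_i\|V_i\|_2^2=v\equiv\operatorname{Var}F,\qquad\sum_i\mathcal E(V_i)=\mathcal E(F).$$

Assume $v>0$, since otherwise (3) is trivial. Jensen's inequality gives $\operatorname{Ent}(V^2)\ge\|V\|_2^2\ln(\|V\|_2^2/\|V\|_1^2)$. Summing over $i$ with the log-sum inequality, and using $\sum_ia_i^2\le a^2/N$, we find
$$(c^{-1}-1)\,a\ \ge\ v\ln\frac{v}{4\sum_ia_i^2}\ \ge\ v\ln\frac{vN}{4a^2}.$$
Put $y=a/v$. Since $4v\le1$ and $2\ln y\le y$,
$$\ln N\le(c^{-1}-1)\,y+2\ln y\le y/c.$$
This is (3).

For an event, $\theta$ is either identically $0$ or $1$, in which case (4) is trivial, or lies strictly between them on $(0,1)$. In the latter case, (3) says that $\ln\frac{\theta}{1-\theta}$ has derivative at least $c\ln N$. Integration gives (4), with the endpoints following by continuity. ∎

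## Appendix B: Proof of Theorem 4

Two standard tools of planar percolation are unavailable. The bases are mutually exclusive, so the Harris inequality does not apply. Also, paths of $\Gamma$ can cross without being connected. We replace the first tool by Lemma 1, and we join crossing paths by slightly lowering $p$.

Until the last step we work in the plane. The law of $\Gamma$ is invariant under even translations and under quarter turns about face centers. A *curve* is a simple arc in $\Gamma$, drawn in the plane, which may begin or end inside an edge. A curve *crosses* a rectangle if it runs within the rectangle from one short side to the other. Rectangles may be tilted.

Let $B(z,r)$ denote a closed disc. Let $g(r,t)$ be the supremum over $z$ of the probability that $B(z,2r)$ contains a curve of diameter at least $r$ and length at most $t$. This event depends only on the vertices in the disc. Write $g(r)=g(r,\infty)$.

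### 1. The localized phase

**Lemma 3.** *Let $\eta_0=16^{-25}$. A triple is localized if and only if $g(r)<\eta_0$ for some $r\ge1$.*

*Proof.* Localization gives $g(r)\to0$ by a union bound.

Conversely, tile the plane by squares of side $r$. Call a square with center $z$ occupied if $B(z,2r)$ contains a curve of diameter at least $r$. If the component of a given edge has diameter at least $d>2r$, every square that it meets is occupied. Hence a self-avoiding chain of $j=\lceil d/3r\rceil$ touching occupied squares starts at that edge.

There are at most $8^j$ such chains. Each contains at least $j/25$ squares with disjoint discs. The total probability is at most $(8\eta_0^{1/25})^j=2^{-j}$. ∎

The events defining $g(r)$ involve $O(r^2)$ vertices, so $g(r)$ is continuous in $(p_X,p_Y,p_Z)$. This proves that the localized set is open.

For a localized triple, every component on the torus lies in a disc of radius $L/4$, except with exponentially small probability. Condition a) of Lemma 2 then fails, which proves i).

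### 2. Crossing a rectangle the long way

The next argument adapts the path-length method of Bollobás and Riordan [22].

**Lemma 4.** *There is an absolute constant $\rho\in(1,2)$ with the following property. For any triple that is not localized, there are $\delta_0>0$ and arbitrarily large $s$ such that some $2\rho s\times2s$ rectangle is crossed with probability at least $\delta_0$.*

*Proof.* Set $m=10^5$ and $\epsilon=1/(2m)$. Let $f(r)$ be the supremum over $z$ of the probability that a curve in $B(z,2r)$ crosses some rectangle of length $d\in[r/2,r]$ and width $(1-\epsilon)d$. We claim that, for an absolute constant $C_1$,
$$g(r,t)\le f(r)+C_1\,g(r/100,\,t/m)^2.\tag{8}$$

Suppose that $B(z,2r)$ contains no such crossing, but contains a curve of diameter at least $r$ and length at most $t$. Take a subcurve $\gamma_0$ of diameter $r$, realized by its endpoints. We construct nested subcurves $\gamma_j$, whose diameters $d_j\ge(1-\epsilon)^jr$ are realized by their endpoints. Note that $(1-\epsilon)^m\ge1/2$.

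Given $\gamma_j$ with $j<m$, choose coordinates placing its endpoints at $(0,0)$ and $(d_j,0)$. The curve lies in the strip $0\le x\le d_j$. Its vertical extent exceeds $(1-\epsilon)d_j$, since otherwise it would be one of the excluded crossings. Let $\gamma'$ be the part between a highest and a lowest point. One of these two points has $|y|\ge r/4$, so one of the two pieces of $\gamma_j$ outside $\gamma'$ has diameter at least $r/4$. Let $\gamma_{j+1}$ be the part of $\gamma'$ between two points realizing its diameter.

This produces $m$ non-overlapping pieces of diameter at least $r/4$. One of them has length at most $t/m$. Put $r'=r/100$. Starting from two of its points at distance at least $r/4$, follow this piece until reaching distance $r'$ from each. The two resulting curves lie in disjoint discs of radius $2r'$ centered on $r'\mathbb Z^2$. There are boundedly many choices of these discs, and their events are independent. This proves (8).

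Suppose that $f(r)\to0$. Let $\eta=\min(\eta_0/2,1/2C_1)$, and choose $r_0>1$ with $f(r)\le\eta/2$ for all $r\ge r_0$. Since $g(r_0,1)=0$, induction with (8) gives
$$g(100^jr_0,\,m^j)\le\eta\qquad\text{for all }j.$$
A curve in $B(z,2r)$ has length $O(r^2)$, and $m>100^2$. For large $j$ the length restriction is therefore vacuous, and Lemma 3 implies localization. So $\limsup f>0$.

Finally, set $\rho=1+\epsilon<1/(1-\epsilon)$. After centering and rescaling by $r$, the rectangles in the definition of $f$ that meet the disc form a compact family. Each has a neighborhood in which every crossing contains a crossing of one fixed, slightly shorter and wider rectangle of aspect ratio $\rho$. A finite subcover and a union bound finish the proof. ∎

### 3. From positive probability to high probability

Call an event *decreasing* if its complement is increasing. The existence of a crossing is a decreasing event. The averaging in the next proof follows an idea of Benjamini, Kalai and Schramm [23].

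**Lemma 5.** *Let $A$ be a decreasing event depending on finitely many qubits, with $\mathbb P_q(A)\ge\delta_0$. Let $T$ be a finite set of at least two even vectors. For $p<q$,*
$$\mathbb P_p(\text{no translate }A+x,\ x\in T,\text{ occurs})\le\frac1{c\,(q-p)\,\delta_0^2\ln|T|}.$$

*Proof.* Let $F$ be the fraction of these translates that occur. Each influence of $1-F$ is an average of the influences of $|T|$ distinct qubits on the complement of $A$. The total influence is unchanged. So (3) applies with $N=|T|$.

Integrating (3) gives a rate $p'\in[p,q]$ with $\operatorname{Var}_{p'}F\le1/(c(q-p)\ln|T|)$. Also $\mathbb E_{p'}F\ge\delta_0$. The result follows from $\mathbb P_p(F=0)\le\mathbb P_{p'}(F=0)$ and Chebyshev's inequality. ∎

### 4. Proof of ii)

Set $\delta=(q-p)/5$ and $p_j=q-j\delta$. We pass from rate $p_j$ to rate $p_{j+1}$ by *releasing* each measured qubit, that is, resetting its entry to $I$, independently with probability $\delta/p_j\ge\delta$. Two connected subgraphs that visit the same lattice site become connected if that site is released.

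Fix $\lambda\ge3$, to be chosen below. Let $s$ tend to infinity along the sequence given by Lemma 4 for $q\alpha$. Put $\tau=(\rho-1)s/4$ and $w=\lambda s$.

A *bar* is a $2\rho s\times2s$ rectangle parallel or perpendicular to the one in Lemma 4. If two perpendicular bars have centers within $4\tau$ of each other, their crossings intersect. After extension to whole edges, these crossings share a lattice site.

A *net at $x$* is a connected subgraph of $\Gamma$ in $B(x,5w)$ with the following property. For every $z\in B(x,2w)$ and each of the two directions, it contains a crossing of a bar in that direction centered within $2\tau$ of $z$.

**Nets exist:** Let $T$ be the set of even vectors of length at most $\sqrt s$. By symmetry and Lemma 5, for any prescribed point and either direction, some bar centered within $\tau/2$ of that point is crossed at rate $p_1$ with probability $1-o(1)$.

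Apply this to both directions at every point of $x+\tau\mathbb Z^2$ in $B(x,3w)$. The number of these requirements is at most a constant $n_\lambda$ independent of $s$, so all hold with probability $1-o(1)$. Perpendicular crossings at equal or adjacent grid points share a site. Releasing at most $n_\lambda$ suitable sites therefore joins all the crossings.

At rate $p_2$, with probability at least $\delta^{n_\lambda}/2$, a single connected subgraph in $B(x,4w)$ thus meets all these requirements. This event is decreasing. For large $s$, its translate by any vector in $T$ produces a net at $x$. A second use of Lemma 5 shows that a net at $x$ exists at rate $p_3$ with probability $1-o(1)$, uniformly in $x$.

**Neighboring nets join:** Suppose that nets exist at $x$ and $y$, with $|x-y|\le2w$. For every $z$ within distance $w$ of their midpoint, the nets contain crossings of perpendicular bars near $z$. They therefore share a site within $3s$ of $z$. Taking points $z$ spaced by $7s$ gives at least $\lambda/4$ distinct shared sites.

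Now put an $M\times M$ coarse grid on the torus, where $M=\lfloor L/w\rfloor$. At each coarse vertex $x$, choose a net at rate $p_3$, if there is one, using only the pattern in $B(x,5w)$. Call a coarse edge *open* if both of its nets exist and share a site that is unmeasured at rate $p_4$.

A coarse edge is closed with probability at most $o(1)+(1-\delta)^{\lambda/4}$. We can make this smaller than any given $\eta>0$ by fixing first $\lambda$ and then $s$. Each coarse edge depends only on the two discs at its ends. Hence there is an absolute constant $C_2$ such that:

- any $j$ coarse edges include at least $j/C_2$ with independent states;
- each lattice site belongs to the discs of at most $C_2$ coarse edges.

**Many cycles wind around the torus:** Cut the coarse torus into a cylinder with $M$ horizontal rows. The probability that some self-avoiding dual path of $M$ steps from the bottom crosses more than $M/2$ closed edges is at most
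$$M\,4^M\,2^M\,\eta^{M/2C_2}.$$
This is at most $e^{-M}$ for a sufficiently small absolute $\eta$.

Outside this event, every dual path from bottom to top crosses at least $M/2$ open edges. Give each face a height equal to the least number of open edges crossed in reaching it from the bottom. For $1\le j\le M/2$, consider the edges separating faces of height less than $j$ from the other faces. These edge sets are open and mutually disjoint, and each contains a cycle around the cylinder.

The same argument applies in the other direction. With probability at least $1-2e^{-M}$, there are thus $\lfloor M/2\rfloor$ edge-disjoint open cycles in each direction. Each horizontal cycle meets each vertical one, so all their nets lie in one component $K$ of $\Gamma$ at rate $p_4$.

Choose a base point in each net, and replace every open coarse edge by a path between base points within its two nets. For large $L$, each such path lies in a disc on the torus. Each coarse cycle therefore becomes a cycle of $K$ in the same class of $H$. Condition a) of Lemma 2 holds, and it persists when more qubits are released.

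**Odd components disappear:** Let $K'\ne K$ be an odd component at rate $p_4$. Its class has odd intersection number with the horizontal class or with the vertical class. It therefore shares a site with each of $\lfloor M/2\rfloor$ of the cycles just constructed. This gives at least $\lfloor M/2\rfloor/C_2$ distinct sites shared with $K$.

There are at most $2n$ components. On passing to $p_5=p$, all these odd components join $K$, except with probability at most $2n(1-\delta)^{\lfloor M/2\rfloor/C_2}$. Every resulting component that does not contain $K$ is then a union of null-homologous components. The one containing $K$ is null-homologous as well, since the set of all edges is. Thus b) holds, and
$$P_{\rm destroy}(p)\le2e^{-M}+2n(1-\delta)^{\lfloor M/2\rfloor/C_2}.$$
Since $w$ is fixed, this proves ii).

### 5. Proof of iii)

We use a standard sprinkling argument [24]. Choose $p<p'<q$, so that $P_{\rm destroy}(p')\le e^{-\beta'L}$ by ii). In passing from $p$ to $p'$, each unmeasured qubit is independently measured in any specified basis with probability at least $u=(p'-p)\alpha_*$.

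When the information is retained, the logical operators of the remaining code are the restrictions to unmeasured qubits of logical representatives commuting with $\mathcal M$ [2, Section II]. On the measured qubits, such a representative agrees with an element of $\mathcal M$. If the restriction has weight at most $d$, the logical operator is measured at rate $p'$ with conditional probability at least $u^d$.

The probability that the remaining code has distance at most $d$ is therefore at most $u^{-d}e^{-\beta'L}$. Taking $d$ to be a sufficiently small multiple of $L$, and using ii) at rate $p$, proves iii). ∎

## References

[1] W. H. Zurek, Phys. Rev. D **24**, 1516 (1981).

[2] D. Lee and B. Yoshida, *Randomly monitored quantum codes*, arXiv:2402.00145.

[3] T. Botzung, M. Buchhold, S. Diehl and M. Müller, *Robustness and measurement-induced percolation of the surface code*, arXiv:2311.14338.

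[4] Y. Watanabe, D. Sasamoto, B. Han and S. Trebst, *Homological thresholds in randomly monitored quantum error-correcting codes*, arXiv:2610.02310.

[5] A.-R. Negari, S. Sahu and T. H. Hsieh, *Measurement-induced phase transitions in the toric code*, arXiv:2307.02292.

[6] A. Nahum, P. Serna, A. M. Somoza and M. Ortuño, *Loop models with crossings*, Phys. Rev. B **87**, 184204 (2013).

[7] J. Kahn, G. Kalai and N. Linial, *The influence of variables on Boolean functions*, Proc. 29th FOCS, 68 (1988).

[8] M. Talagrand, *On Russo's approximate zero-one law*, Ann. Probab. **22**, 1576 (1994).

[9] E. Friedgut and G. Kalai, *Every monotone graph property has a sharp threshold*, Proc. Amer. Math. Soc. **124**, 2993 (1996).

[10] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, *Reed–Muller codes achieve capacity on erasure channels*, arXiv:1601.04689.

[11] P. Duncan, M. Kahle and B. Schweinhart, *Homological percolation on a torus: plaquettes and permutohedra*, arXiv:2011.11903.

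[12] E. Friedgut, Combinatorica **18**, 27 (1998). For general product spaces, see R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 10.

[13] H. Bombin and M. A. Martin-Delgado, *Topological quantum distillation*, Phys. Rev. Lett. **97**, 180501 (2006).

[14] A. Bouchet, *Graphic presentations of isotropic systems*, J. Combin. Theory Ser. B **45**, 58 (1988).

[15] G. Kozma and V. Sidoravicius, *Lower bound for the escape probability in the Lorentz mirror model on $\mathbb Z^2$*, Israel J. Math. **209**, 683 (2015).

[16] L. Li, *On the Manhattan pinball problem*, arXiv:2006.10797.

[17] A. Dua, A. Kubica, L. Jiang, S. T. Flammia and M. J. Gullans, *Clifford-deformed surface codes*, PRX Quantum **5**, 010347 (2024).

[18] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister and R. Urbanke, *Comparing the bit-MAP and block-MAP decoding thresholds of Reed–Muller codes on BMS channels*, arXiv:1601.06048.

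[19] D. Falik and A. Samorodnitsky, *Edge-isoperimetric inequalities and influences*, Combin. Probab. Comput. **16**, 693 (2007).

[20] R. Rossignol, *Threshold for monotone symmetric properties through a logarithmic Sobolev inequality*, Ann. Probab. **34**, 1707 (2006).

[21] P. Diaconis and L. Saloff-Coste, *Logarithmic Sobolev inequalities for finite Markov chains*, Ann. Appl. Probab. **6**, 695 (1996).

[22] B. Bollobás and O. Riordan, *The critical probability for random Voronoi percolation in the plane is 1/2*, Probab. Theory Relat. Fields **136**, 417 (2006).

[23] I. Benjamini, G. Kalai and O. Schramm, *First passage percolation has sublinear distance variance*, Ann. Probab. **31**, 1970 (2003).

[24] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich and L. Russo, Commun. Math. Phys. **92**, 19 (1983).
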